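# On the Bias of the Nyström and Column-Sampling Methods for the Approximate Principal Components Analysis of Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström and column-sampling methods approximate the leading principal components of a large data set from a random subset of the columns of its covariance matrix. We ask whether their error can be averaged away by rerunning them, and whether runs that agree with each other are correct. We answer both questions for stationary covariance matrices, a case that is especially favorable to uniform sampling. Even there, the methods can be reproducibly wrong: with far more columns than first-order perturbation theory calls for, nearly every run can return the second component in place of the first. We trace this bias to a threefold convolution of the spectrum and find the number of columns that overcomes it. That number is sharp, up to logarithms, for every spectrum for which it exceeds the first-order requirement by more than a polylogarithmic factor. If first-order theory calls for $N$ columns, the true worst-case requirement is $N^{5/4}$, again up to logarithms. Relative perturbation theory gives $N^{3/2}$.

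## 1 Introduction

Long time series, images, and spatial fields are routinely summarized by principal components analysis (PCA). Let $\mathbf X\in\mathbb R^{n\times p}$ be the centered data, and let $S=n^{-1}\mathbf X^\top\mathbf X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The object of interest is the span $\mathcal V_d$ of the leading $d$ eigenvectors of $S$.

When $p$ is very large, one may have to work with only $l\ll p$ columns of $S$. Homrighausen and McDonald (2016) study two ways of doing so. They measure accuracy by
$$\Delta(\mathcal G,\mathcal H)=\|\Pi_{\mathcal G}-\Pi_{\mathcal H}\|_F,$$
where $\Pi_{\mathcal G}$ is the orthogonal projection onto $\mathcal G$. Their bounds are conditional on the columns that were drawn.

**Noise or bias?** An analyst who cannot compute $\mathcal V_d$ can still draw new columns and repeat the approximation. If the answers differ, they can be averaged. If they agree, it is tempting to accept them. Both practices presume that the error is mainly noise, and a conditional bound cannot say whether this is so.

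### 1.1 Approximation Methods

Keep each column independently with probability $\alpha=l/p$, so that $l$ is the expected number kept. Let $\Phi$ be the resulting selection matrix, and put $L(S)=S\Phi$ and $S_{11}=\Phi^\top S\Phi$. Ties among eigenvalues are broken uniformly at random, and directions with eigenvalue zero are discarded.

**The Nyström method.** With $V_d(S_{11})$ the leading $d$ eigenvectors of $S_{11}$, this method reports $\mathcal V_{nys}=\operatorname{ran}(L(S)V_d(S_{11}))$ (Williams and Seeger, 2001).

**The column-sampling method.** This method reports the span $\mathcal V_{cs}$ of the leading $d$ left singular vectors of $L(S)$.

**Averaging.** Write $\widehat{\mathcal V}$ for either subspace. Let $\mathcal V^{(R)}$ be the leading $d$-dimensional eigenspace of the average of $R$ independent copies of $\Pi_{\widehat{\mathcal V}}$. Let $\mathcal V^{(\infty)}$ be that of $\mathbb E\,\Pi_{\widehat{\mathcal V}}$.

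### 1.2 Related Work

Most analyses of column sampling concern the approximation of $S$ itself, as does the ensemble method of Kumar et al. (2009). For eigenvectors, Bhattacharjee et al. (2026) bound the residual $\|Sv-\lambda v\|$ of the Nyström vector, and Qing (2026) proves a subsampled Davis–Kahan inequality. Yang et al. (2021) obtain exact limits for sketched PCA in spiked models with random noise.

The strongest general guarantee that we know for small spectral gaps is the relative perturbation bound of Jirak and Wahl (2024, Proposition 1). It controls $\Delta$ by the norm of the perturbation after weighting by the inverse gaps. We use it as our benchmark.

Fan et al. (2019) average eigenprojections over subsets of observations. Under a symmetry assumption they show that the mean projection commutes with the covariance matrix, so that averaging is unbiased once a single run is moderately accurate. We borrow this argument for Corollary 4.2.

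Our proofs also use ideas from outside statistics.

- The centering in Section A.3 is the coherent potential approximation of Soven (1967). It is classical in physics that its first error occurs at fourth order (Elliott et al., 1974). Ryan and Debbah (2009) find a related effect in the moments of random Vandermonde matrices.
- Elgart (2009) controls a renormalized graph expansion for the three-dimensional Anderson model.
- Locating a spectral edge through the spectral radius of a nonsymmetric matrix is in the spirit of Benaych-Georges et al. (2020).
- Hölder inequalities indexed by spanning trees go back at least to Avram and Brown (1989).

### 1.3 Our Contribution

For stationary $S$, we compute the leading bias that can reorder the principal components (Theorem 4.4). We find a number of columns beyond which averaging is exact (Theorem 4.1 and Corollary 4.2). We then show, spectrum by spectrum, that this number cannot be substantially reduced (Theorem 4.3).

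We assume nothing about the smoothness of the spectrum or about the signs and decay of the correlations. The main new step is a bound, valid for every spectrum, on all terms of the perturbation series. It comes from packing three forests into the graph of each term.

## 2 Approximate PCA for Stationary Data

**Condition 1.** The variables are indexed by a finite abelian group of order $p$, and $S(x,y)$ depends only on $x-y$.

We call such a matrix *stationary*. Examples are the covariance matrices of stationary series and fields with periodic boundary conditions, and the sample covariance of any data set augmented by all of its cyclic shifts. The diagonal entries, column norms, and leverage scores of $S$ are constant, so the usual importance sampling schemes all reduce to uniform sampling.

We use the inner product $\langle f,h\rangle=p^{-1}\sum_x\overline{f(x)}h(x)$. The characters $\chi_1,\dots,\chi_p$ of the group are then an orthonormal eigenbasis of every stationary matrix. We number them so that $S\chi_j=\lambda_j\chi_j$.

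The law of the sample is translation invariant, so $\mathbb E\,\Pi_{\widehat{\mathcal V}}$ is stationary. It therefore has the correct eigenvectors, and only their order is in question.

Let $\omega=\alpha^{-1}\Phi\Phi^\top$ and
$$M=S^{1/2}\omega S^{1/2},$$
and let $\mathcal Y(S)$ be the leading $d$-dimensional eigenspace of $M$. We have $\mathcal Y(S)=\operatorname{ran}(S^{1/2}\Phi V_d(S_{11}))$ and $L(S)L(S)^\top=\alpha S\omega S$. Hence
$$\mathcal V_{nys}=S^{1/2}\mathcal Y(S),\qquad \mathcal V_{cs}=\mathcal Y(S^2).\tag{1}$$

Assume $\lambda_d>\lambda_{d+1}$. Define the relative gap $g=1-\lambda_{d+1}/\lambda_d$, the effective rank $r=\operatorname{trace}(S)/\lambda_d$, and
$$u_j=\frac{\lambda_j}{\lambda_j-\lambda_{d+1}}\quad(j\le d),\qquad u_j=\frac{\lambda_j}{\lambda_d-\lambda_j}\quad(j>d).$$
Our results are stated in terms of
$$N_a=r+g^{a-2}\sum_j u_j^{\,a},\qquad a\in\{1,\tfrac32,2\}.$$

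Here $\max_ju_j=1/g$, and $u_j\le2\lambda_j/\lambda_d$ whenever $u_j<1$. It follows that
$$g^{-2}\le N_2,\qquad \sum_ju_j\le2N_2,\qquad N_2\le N_{3/2}\le N_1,\qquad N_a\le Cg^{a-2}N_2.\tag{2}$$

In statements about column sampling, $N_a$ is computed from $S^2$. Squaring does not increase any $u_j$, so this value is at most $\lambda_1/\lambda_d$ times the value for $S$.

Two of these quantities are familiar. Linearizing in $M-S$, as in Anderson (1963), predicts
$$\mathbb E\,\Delta^2(\mathcal V_d,\mathcal Y(S))\approx\frac{2(1-\alpha)}{l}\sum_{i\le d<j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.$$
For bounded $d$ and $\lambda_1/\lambda_d$, one plus this sum is of order $N_2$.

The weighted perturbation of Jirak and Wahl has matrix variance of order $(1-\alpha)N_1/l$. Their bound therefore becomes informative, up to logarithms, at $l\approx N_1$. Table 1 summarizes the three counts.

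| Count | Role | Largest order given $N_2$ |
|---|---|---|
| $N_2$ | First-order prediction | $N_2$ |
| $N_{3/2}$ | Requirement under Condition 1 (this paper) | $N_2^{5/4}$ |
| $N_1$ | Relative perturbation bound | $N_2^{3/2}$ |

*Table 1: Three column counts, ignoring logarithmic factors.*

## 3 A Seasonal Example

Let $s$ be odd, let $p\ge s^2$ be a multiple of $2s$, and index the variables by $\mathbb Z/p\mathbb Z$. Let $g\ge s^{-1/2}$. Consider a series with three uncorrelated parts:

- an alternating component $\chi_1(x)=(-1)^x$, with eigenvalue $1$;
- a random level $\chi_2(x)=1$, with eigenvalue $1-g$;
- a seasonal component, which gives eigenvalue $1/2$ to each of the other $s-1$ characters of period $s$.

All remaining eigenvalues are zero. For $d=1$ and small $g$, we have $N_2\asymp s$, $N_{3/2}\asymp s/\sqrt g$, and $N_1\asymp s/g$.

**Theorem 3.1 (Reproducible error).** *Let $s\to\infty$ with $s\log^2s\ll l\ll s/\sqrt g$. For both methods, $\Delta(\widehat{\mathcal V},\operatorname{span}\chi_2)\to0$ in probability. Moreover, for all large $s$, $\mathcal V^{(\infty)}=\operatorname{span}\chi_2$, which is orthogonal to $\mathcal V_1$.*

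With $g=s^{-1/2}$, this window extends to $N_2^{5/4}$. Throughout it, independent runs agree with one another and are wrong.

**Remark 3.1.** More columns can hurt. If each run uses exactly one uniformly chosen column, then $\mathbb E\,\Pi_{\widehat{\mathcal V}}=S^2/\operatorname{trace}(S^2)$, and $\mathcal V^{(\infty)}=\mathcal V_1$.

**Remark 3.2.** Bounds on the matrix approximation cannot detect this failure. With probability tending to one, every residue class modulo $2s$ is sampled. Then $S_{11}$ and $S$ have the same rank, and $L(S)S_{11}^\dagger L(S)^\top=S$ exactly. All of the error comes from the way eigenvectors are extracted.

## 4 Theoretical Results

We now ask how many columns rule out such behavior, and for which spectra it can occur. Proofs are in the Appendix.

**Theorem 4.1 (Sufficient number of columns).** *Suppose that Condition 1 holds and $\lambda_1\le A\lambda_d$. There is a constant $C$, depending only on $d$ and $A$, such that for either method*
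$$l\ge CN_{3/2}\log^2N_{3/2}\qquad\text{implies}\qquad\mathbb E\,\Delta^2(\mathcal V_d,\widehat{\mathcal V})\le\frac{CN_2}{l}.$$

The count $N_{3/2}$ governs only the onset of accuracy. Beyond it, the error obeys the first-order rate. Neither bound depends on $p$.

**Corollary 4.2 (Averaging).** *Under the same hypotheses, with a larger $C$, we have $\mathcal V^{(\infty)}=\mathcal V_d$ exactly. Also, for every $R\ge1$,*
$$\mathbb E\,\Delta^2(\mathcal V_d,\mathcal V^{(R)})\le\frac{CN_2}{lR}.$$

Whenever Theorem 4.1 asks for appreciably more than $N_2$ columns, some stationary matrix with the same spectrum needs them.

**Theorem 4.3 (Sharpness for every spectrum).** *Fix either method and let $d=1$. Consider any sequence of spectra $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_q\ge0$ for which*
$$\frac{N_{3/2}}{N_2\log^{30}N_{3/2}}\to\infty.$$
*Let $p\ge2\max(q,N_{3/2})$ be a power of two. There are stationary $p\times p$ matrices with these eigenvalues, padded with zeros, such that $\Delta^2(\mathcal V_1,\widehat{\mathcal V})$ tends in probability to its maximal value $2$ whenever*
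$$\frac{N_{3/2}}{\log^2N_{3/2}}\le l\le\frac{c_0N_{3/2}}{\log N_{3/2}}.$$
*Here $c_0>0$ is an absolute constant.*

All of these results follow from one expansion. Suppose that $\lambda_1\le A$. Choose $m$ with $\lambda_m>\lambda_{m+1}$, and let $\Pi$ project onto the span of $\chi_1,\dots,\chi_m$. For $\zeta\in[\frac12,A]$ with $\zeta>\lambda_{m+1}$, put
$$w(\chi_j)=\frac{\lambda_j}{\zeta-\lambda_j}\quad(j>m),\qquad w(\chi_j)=0\quad(j\le m).$$
With sums taken over all characters, define
$$\gamma=\frac1p\sum w,\qquad\theta=\frac{1+\gamma/\alpha}{1+\gamma},\qquad\rho=\sum w(1+w),$$
and the threefold convolution
$$w^{*3}(\chi)=\sum_{\chi'\chi''\chi'''=\chi}w(\chi')w(\chi'')w(\chi''').$$

**Theorem 4.4 (Bias expansion).** *Suppose that Condition 1 holds, and that $0<\delta\le1$ and $N\ge2$ satisfy*
$$\max w\le\delta^{-1},\qquad\delta^{-2}+\operatorname{trace}(S)+\sum w+\delta^{-1/2}\sum w^{3/2}\le N.$$
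*There are constants $C_1$ and $C$, depending only on $A$, such that the following hold if $l\ge C_1N\log^2N$.*

*(a) With probability at least $1-C/l$, we have $\|(I-\Pi)M(I-\Pi)\|<\theta\zeta$. On this event, at most $m$ eigenvalues of $M$ exceed $\theta\zeta$.*

*(b) For each $i\le m$ there are a number $z_i=\theta\lambda_i(1+\sigma_i)$ and a random vector $y_i$ with $\Pi y_i=\chi_i$ such that*
$$\mathbb E\|y_i-\chi_i\|^2\le\frac{C\rho}{l},\qquad\mathbb E\|(M-z_i)y_i\|^2\le C\,\frac{(\theta\zeta-z_i)^2\rho+m}{l}.$$
*The real number $\sigma_i$ satisfies $|\sigma_i|\le C\delta(N/l)^2$ and*
$$\left|\sigma_i-\frac{(1-\alpha)^2}{(1+\gamma)^4}\cdot\frac{w^{*3}(\chi_i)-p^2\gamma^3}{l^2}\right|\le C\delta\Big(\frac Nl\Big)^3.\tag{3}$$

Sampling thus inflates the leading eigenvalues in two ways. The factor $\theta$ acts at order $1/l$, but it does not depend on the frequency of $\chi_i$ and so does not reorder the components. The term $w^{*3}(\chi_i)/l^2$ is smaller, but it favors a component whose frequency is, in many ways, a sum of three background frequencies.

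By Young's inequality, $w^{*3}\le(\sum w^{3/2})^2$. Comparing this bound, divided by $l^2$, with the gap $g$ explains the form of $N_{3/2}$.

**Remark 4.1.** The gain over $N_1$ is polynomial in standard models. Take $d=1$ and eigenvalues $\exp(-\epsilon^2|\xi|^2)$ at the integer frequencies $\xi$ of a three-dimensional periodic grid whose side is at least $1/\epsilon$. Then $N_2\asymp\epsilon^{-4}$ and $N_{3/2}\asymp\epsilon^{-4}\log(1/\epsilon)$, while $N_1\asymp\epsilon^{-5}$.

**Remark 4.2.** Delocalized eigenvectors alone do not give this gain. Rebuild the example of Section 3 from two uncorrelated stationary blocks of equal size. Let the first carry the eigenvalue $1$ and the second carry all the others.

The first block of $M$ has top eigenvalue $1+O_P(l^{-1/2})$. For $s\log^2s\ll l\ll s/g$, apply Theorem 4.4(b) to the second block with $m=\zeta=\delta=1$. It gives an eigenvalue $1+(2+o_P(1))s/l$. The Nyström method therefore selects the wrong block throughout this range, which extends to $N_1$.

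## 5 Discussion

Repeating an approximate PCA measures its variance and leaves its bias unchecked. For stationary data the bias can persist, up to logarithms, until $l$ reaches $N_{3/2}$, well after the runs have begun to agree. Beyond that point, averaging converges to the exact principal subspace.

The component returned in Section 3 explains almost as much variance as the correct one. The failure therefore matters when components are interpreted or used individually, for instance as regressors, and matters little for compression.

Several questions remain. We have not optimized the logarithmic factors, and we prove no lower bound when $N_{3/2}$ is within a polylogarithmic factor of $N_2$. Our proofs use independent inclusion of columns and exact stationarity. They do not cover samples of fixed size, Toeplitz boundary conditions, or nonabelian symmetry.

## Appendix: Proofs

Below, $C$ and $c$ are positive constants whose values may change from line to line. They depend at most on $d$ and $A$.

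### A.1 A graph inequality

Let $b$ be a real function on the characters such that
$$\max|b|\le\delta^{-1},\qquad\sum|b|\le N',\qquad\sum|b|^{3/2}\le\delta^{1/2}N'.\tag{4}$$

Consider a connected multigraph with $v$ vertices, $e$ oriented edges, and a character prescribed at each vertex. A *flow* labels each edge $a$ with a character $\chi_a$ so that, at every vertex, the product of the outgoing labels divided by the product of the incoming labels is the prescribed character. A flow is determined by its labels outside any spanning tree, as one sees by removing the leaves of the tree one at a time.

Let $\varphi$ be the largest number of edges in a union of three forests. The matroid union theorem of Nash-Williams and Edmonds (Schrijver, 2003, Chapter 51) states that
$$\varphi=\min_{\mathcal P}\big\{e(\mathcal P)+3(v-|\mathcal P|)\big\}.\tag{5}$$
Here $\mathcal P$ ranges over partitions of the vertices, and $e(\mathcal P)$ counts the edges that join different parts.

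**Lemma A.1.** *Under (4),*
$$\sum_{\rm flows}\ \prod_a|b(\chi_a)|\le(N')^{e-v+1}\,\delta^{\varphi-2(v-1)}.$$

*Proof.* Let $F$ be a union of three forests with $\varphi$ edges. By maximality, $F$ is connected and spanning. We can therefore extend the forests to spanning trees $F_1,F_2,F_3\subseteq F$ that cover $F$.

For $a\in F$, let $c_a\in\{0,1,2\}$ be the number of these trees that omit $a$. With $\nu=\varphi-v+1$, we have $\sum_{a\in F}c_a=3\nu$. Since $|b|\le\delta^{-(1-c_a/2)}|b|^{c_a/2}$,
$$\prod_{a\in F}|b(\chi_a)|\le\delta^{-\varphi+3\nu/2}\prod_{i=1}^3\Big(\prod_{a\in F\setminus F_i}|b(\chi_a)|^{3/2}\Big)^{1/3}.$$

Fix the labels outside $F$. For each $i$, the flow is then determined by its $\nu$ labels on $F\setminus F_i$. By Hölder's inequality, the sum of the last display over these flows is at most $\delta^{-\varphi+3\nu/2}(\delta^{1/2}N')^\nu$. Summing over the labels outside $F$ contributes a factor of at most $(N')^{e-\varphi}$. ∎

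### A.2 Moments of the perturbation series

Let $W=\omega-I$. This is a diagonal matrix with independent, identically distributed, centered entries.

**Lemma A.2.** *Let $B$ be real, symmetric, and stationary, with zero diagonal. Suppose that its eigenvalues $b(\chi)$ satisfy (4), with $\delta\le1$ and $\eta=N'/l\le1$. Put $T_k=W(BW)^{k-1}$. Then $\mathbb ET_k$ is stationary, it vanishes for $k\le3$, and*
$$\langle\chi,\mathbb ET_4\,\chi\rangle=(1-\alpha)^2\,b^{*3}(\chi)/l^2.$$
*For all $k\ge1$ and all characters $\chi,\chi'$,*
$$|\langle\chi,\mathbb ET_k\,\chi\rangle|\le(Ck)^k\,\delta\,\eta^{\lceil k/2\rceil},\qquad\operatorname{Var}\langle\chi',T_k\chi\rangle\le(Ck)^{2k}\,\frac{\eta^{k-1}}{l}.$$

*Proof.* Stationarity follows from translation invariance. Write
$$\langle\chi',T_k\chi\rangle=\frac1p\sum_{x_1,\dots,x_k}\overline{\chi'(x_1)}\,W_{x_1}B(x_1,x_2)W_{x_2}\cdots B(x_{k-1},x_k)W_{x_k}\,\chi(x_k).$$
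We view this expression as a path with $k$ positions. The mean involves $t=1$ such path, and the second absolute moment involves $t=2$.

*Reduction to graphs.* By independence and the moment–cumulant formula,
$$\mathbb E\prod_{j=1}^{tk}W_{x_j}=\sum_\pi\prod_{\beta\in\pi}\kappa_{|\beta|}\,\mathbf 1\{x\text{ is constant on }\beta\},$$
where $\pi$ ranges over partitions of the $tk$ positions and $\kappa_j$ is the $j$th cumulant of $W_x$. We have $\kappa_1=0$ and $\kappa_2=(1-\alpha)/\alpha$. Expressing cumulants through the moments $\mathbb E\omega_x^j=\alpha^{1-j}$ gives $|\kappa_j|\le j^j\alpha^{1-j}$.

A partition contributes nothing if it has a singleton. It also contributes nothing if a block contains two consecutive positions of one path, because $B$ has zero diagonal.

For $t=1$, no partition survives when $k\le3$, and only $\{1,3\},\{2,4\}$ survives when $k=4$. That partition contributes
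$$\kappa_2^2\sum_xB(x,0)^3\,\overline{\chi(x)}=\kappa_2^2\,p^{-2}\,b^{*3}(\chi),$$
as claimed. For $t=2$, the partitions that do not link the two paths add up to the squared modulus of the mean. The variance is the sum over the remaining partitions.

In either case, merging the positions within each block gives a connected multigraph without loops. It has $t(k-1)$ edges and $v\le tk/2$ vertices. Insert $B(x,y)=p^{-1}\sum_\chi b(\chi)\chi(x-y)$ and sum over the location of each vertex. By orthogonality of characters, the contribution of $\pi$ is at most
$$\Big(\prod_{\beta\in\pi}|\beta|^{|\beta|}\Big)\,l^{\,v-tk}\sum_{\rm flows}\prod_a|b(\chi_a)|\tag{6}$$
in modulus.

*Counting forests.* We claim that $\varphi\ge2v-t$. Attach a half-edge at each of the $2t$ ends of the paths, so that the vertex $\beta$ has degree $2|\beta|$. For a nonempty vertex set $U$, let $\partial U$ count the edges leaving $U$ together with the half-edges attached to $U$.

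The number $\partial U$ is even and positive. It is at least $4$ when $|U|=1$, since there are no loops. Hence $\partial U/2+3(|U|-1)\ge2|U|$ for every $U$. For any partition $\mathcal P$ of the vertices,
$$e(\mathcal P)+3(v-|\mathcal P|)=\sum_{U\in\mathcal P}\Big(\frac{\partial U}2+3(|U|-1)\Big)-t\ge2v-t.$$
The claim now follows from (5).

*Conclusion.* By Lemma A.1, the quantity (6) is at most $\prod_\beta|\beta|^{|\beta|}$ times $\delta\eta^{k-v}$ when $t=1$, and times $l^{-1}\eta^{2k-v-1}$ when $t=2$. Finally,
$$\sum_\pi\prod_\beta|\beta|^{|\beta|}\le\exp(tk)\sum_\pi\prod_\beta|\beta|!\le\exp(tk)\,2^{tk}\,(tk)!\le(Ck)^{tk}.$$
Together with $v\le tk/2$, this proves both bounds. ∎

### A.3 Proof of Theorem 4.4

Put
$$S_\perp=S(I-\Pi),\qquad G=S_\perp(\zeta-S_\perp)^{-1},\qquad B=\frac{G-\gamma I}{1+\gamma}.$$
The matrix $G$ is stationary, with eigenvalues $w$ and diagonal entries $\gamma$. Thus $B$ has zero diagonal. By Jensen's inequality, its eigenvalues $b=(w-\gamma)/(1+\gamma)$ satisfy (4) with $N'=2N$. Also $1\le\theta\le1+N/l\le2$.

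Let $K=\lceil10\log N\rceil$. Choose $C_1$ so large that $(K+1)^2\eta$ is below a sufficiently small absolute constant. For $k\le K+1$, the bounds of Lemma A.2 then decrease geometrically as $k$ increases in steps of two. In addition,
$$\mathbb E|\langle\chi',T_k\chi\rangle|^2\le2(C^2k^2\eta)^k\le Ck^2\eta\exp(-k)\le\frac{C}{lN^7},\qquad k\in\{K,K+1\}.\tag{7}$$

*Part (a).* Since $(BW)^K=BT_K$, the $K$th power of the spectral radius of $BW$ is at most $\big\||B|^{1/2}T_K|B|^{1/2}\big\|_F$. By (7), the mean square of this norm is at most
$$\Big(\sum|b|\Big)^2\frac{C}{lN^7}\le\frac Cl.$$
So the spectral radius is less than one with probability at least $1-C/l$. We work on that event.

For $0\le\tau\le1$, define the diagonal matrices
$$D_\tau=(1+\gamma)I+\tau\gamma W,\qquad\Xi_\tau=\tau WD_\tau^{-1}.$$
Here $D_\tau\succeq I$, because $W\succeq-I$. The matrix
$$I-G\Xi_\tau=(1+\gamma)(I-\tau BW)D_\tau^{-1}$$
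is invertible for every $\tau$. Therefore the symmetric matrix $H_\tau=\zeta-S_\perp-S_\perp^{1/2}\Xi_\tau S_\perp^{1/2}$ satisfies
$$\det H_\tau=\det(\zeta-S_\perp)\det(I-G\Xi_\tau)\ne0.$$
Since $H_0$ is positive definite, so is $H_1$.

Checking the two possible values of $\omega_x$ shows that $\Xi_1=\omega/\theta-I$. Hence $H_1=\zeta-\theta^{-1}(I-\Pi)M(I-\Pi)$, which proves the norm bound. The eigenvalue count follows by interlacing.

*Part (b).* Define
$$f=\sum_{k=0}^{K-1}(BW)^k\chi_i,\qquad\varepsilon=(BW)^K\chi_i,\qquad h=\frac{Wf}{1+\gamma}=\frac1{1+\gamma}\sum_{k=1}^KT_k\chi_i.$$

By Lemma A.2, $\mathbb Eh=\sigma_i\chi_i$ for a real number $\sigma_i$ with $|\sigma_i|\le C\delta\eta^2$. The terms with $k\ge5$ contribute at most $C\delta\eta^3$ to it. The term with $k=4$, together with the identity $(w-\gamma)^{*3}=w^{*3}-p^2\gamma^3$, gives (3). Summing standard deviations over $k$ gives
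$$\operatorname{Var}\langle\chi_j,h\rangle\le C/l\qquad\text{for every }j.\tag{8}$$

Let $\psi=\chi_i+Gh$. Since $Gh=BWf+\gamma h$ and $BWf=f-\chi_i+\varepsilon$,
$$\psi-\varepsilon=f+\gamma h=\frac{I+\gamma\omega}{1+\gamma}\,f.$$
Using $\omega^2=\omega/\alpha$ and $\omega f=f+(1+\gamma)h$, we obtain
$$\omega(\psi-\varepsilon)=\theta\,\omega f=\theta(\psi-\varepsilon+h).\tag{9}$$

The vector $\psi$ lies in the range of $S$. Set
$$y_i=\sqrt{\lambda_i}\,(S^{\dagger})^{1/2}\psi=\chi_i+y^\perp,\qquad y^\perp=\sum_{j>m}\frac{\sqrt{\lambda_i\lambda_j}}{\zeta-\lambda_j}\langle\chi_j,h\rangle\chi_j.$$
By (8), $\mathbb E\|y^\perp\|^2\le C\rho/l$.

Comparing coefficients in the basis of characters shows that
$$\sqrt{\lambda_i}\,S^{1/2}(\psi+h)=\lambda_i\chi_i+\zeta y^\perp+\sqrt{\lambda_i}\,S^{1/2}\Pi h.$$
Since $My_i=\sqrt{\lambda_i}\,S^{1/2}\omega\psi$, equation (9) now yields
$$(M-z_i)y_i=(\theta\zeta-z_i)\,y^\perp+\theta\sqrt{\lambda_i}\,S^{1/2}\Pi(h-\mathbb Eh)+\sqrt{\lambda_i}\,S^{1/2}(\omega-\theta)\varepsilon.$$

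The first term has mean square at most $C(\theta\zeta-z_i)^2\rho/l$. By (8), the second has mean square at most $Cm/l$. For the third, write
$$(\omega-\theta)\varepsilon=T_{K+1}\chi_i+(1-\theta)BT_K\chi_i.$$
By (7), the third term has mean square at most $C\operatorname{trace}(S)\,\delta^{-2}/(lN^7)\le C/l$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

Scale $S$ so that $\lambda_d=1$, and let $\zeta_0=1-g/2$. Take $m=d$. For $\zeta\in[\zeta_0,A]$ we have $w(\chi_j)\le2u_j$. By (2), Theorem 4.4 applies at every such $\zeta$ with $\delta=g/2$ and $N=CN_{3/2}$, and moreover $\rho\le CN_2$.

Regard $z(\zeta)=\zeta\theta(\zeta)$ as a function of $\zeta$. We have $\theta\ge1$, $0\le d\theta/d\gamma\le1/\alpha$, and $\zeta\,d\gamma/d\zeta=-\rho/p$. Hence
$$z'(\zeta)\ge1-\rho/l\ge1/2.$$

For each $i\le d$, apply part (b) with $\zeta=\lambda_i$. Then $|z_i-z(\lambda_i)|\le Cg(N/l)^2\le g/8$, and so $z_i\ge z(\zeta_0)+g/8$.

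Let $P$ be the spectral projection of $M$ for the interval $(-\infty,z(\zeta_0)]$. Then
$$\|P\chi_i\|\le\|y_i-\chi_i\|+\frac8g\,\|(M-z_i)y_i\|.$$
Since $g^{-2}\le N_2$, it follows that $\mathbb E\|P\chi_i\|^2\le CN_2/l$.

Now apply part (a) at $\zeta_0$. With probability at least $1-C/l$, the subspace $\mathcal Y(S)$ contains the range of $I-P$. On that event, $\Delta^2(\mathcal V_d,\mathcal Y(S))\le2\sum_{i\le d}\|P\chi_i\|^2$. Since $\Delta^2\le2d$ always,
$$\mathbb E\,\Delta^2(\mathcal V_d,\mathcal Y(S))\le CN_2/l.$$
By (1), applying this bound to $S^2$ proves the theorem for column sampling.

For the Nyström method, suppose first that $\Delta(\mathcal V_d,\mathcal Y(S))\le1/2$. Then $\mathcal Y(S)$ is the graph of a linear map $Z:\mathcal V_d\to\mathcal V_d^\perp$ with $\|Z\|_F\le C\Delta(\mathcal V_d,\mathcal Y(S))$. The subspace $S^{1/2}\mathcal Y(S)$ is the graph of the map with entries $(\lambda_j/\lambda_i)^{1/2}Z_{ji}$, $i\le d<j$, and these are no larger in modulus. Thus
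$$\Delta(\mathcal V_d,\mathcal V_{nys})\le C\Delta(\mathcal V_d,\mathcal Y(S)).$$
This inequality is trivial when $\Delta(\mathcal V_d,\mathcal Y(S))>1/2$. Theorem 4.1 follows.

For the corollary, enlarge $C$ so that $\mathbb E\,\Delta^2(\mathcal V_d,\widehat{\mathcal V})\le1/16$. The stationary matrices $\mathbb E\,\Pi_{\widehat{\mathcal V}}$ and $\Pi_{\mathcal V_d}$ then differ by at most $1/4$ in norm. So the former has eigenvalues at least $3/4$ on $\chi_1,\dots,\chi_d$ and at most $1/4$ on the other characters. Hence $\mathcal V^{(\infty)}=\mathcal V_d$.

The average of $R$ projections differs from its mean by at most $CN_2/(lR)$ in mean squared Frobenius norm. By Yu et al. (2015, Theorem 2), a symmetric perturbation $E$ moves a leading eigenspace by $\Delta\le2\sqrt2\,\|E\|_F/\mathrm{gap}$, where the gap is that of the unperturbed matrix. Here the gap is at least $1/2$. ∎

### A.5 Proof of Theorem 3.1

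We apply Theorem 4.4 to $S$ for the Nyström method and to $S^2$ for column sampling. Take $m=2$, $\zeta=\delta=1$, and $N=Cs$. Then $w$ equals a constant $w_0$ on the seasonal characters and vanishes elsewhere, with $w_0=1$ for $S$ and $w_0=1/3$ for $S^2$.

The characters of period $s$ form a subgroup. It does not contain $\chi_1$, because $s$ is odd. Therefore
$$w^{*3}(\chi_1)=0,\qquad w^{*3}(\chi_2)=(s-1)(s-2)\,w_0^3.$$

Put $\epsilon=s/l$. The hypotheses imply that $\alpha$, $\gamma$, and $\epsilon$ tend to zero, that $g=o(\epsilon^2)$, and that $1/l\le g^2=o(\epsilon^4)$. By part (b), both $z_1$ and $z_2$ tend to $1$, and
$$z_2-z_1=(w_0^3+o(1))\,\epsilon^2,\qquad\|(M-z_i)y_i\|=o_P(\epsilon^2),\qquad\|y_i-\chi_i\|=o_P(1).$$

Hence $M$ has an eigenvalue within $o_P(\epsilon^2)$ of each of $z_1$ and $z_2$. Apply part (a) with $\zeta=3/4$ and $\delta=1/2$. With probability tending to one, these two are the only eigenvalues above $0.8$.

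Every eigenvalue except the largest is thus at distance at least $c\epsilon^2$ from $z_2$. The residual bound then shows that $y_2$, and hence $\chi_2$, is within $o_P(1)$ of the leading eigenspace of $M$. Multiplication by $S^{1/2}$ preserves this conclusion, since $\|S\|=1$ and $\lambda_2\to1$. By (1), the first assertion follows for both methods.

Finally, $\mathbb E\,\Pi_{\widehat{\mathcal V}}$ is stationary, and its distance from the projection onto $\chi_2$ tends to zero. Its leading eigenvector is therefore exactly $\chi_2$ for large $s$. ∎

### A.6 Proof of Theorem 4.3

By (1), it suffices to prove the conclusion for $\mathcal Y(S)$ and $S^{1/2}\mathcal Y(S)$. The statement for column sampling is then the one for $\mathcal Y$, applied to the squared spectrum.

Write $\mathcal L=\log N_{3/2}$, which tends to infinity, and let $\delta=g\mathcal L^{14}$. By (2), $g\le C(N_2/N_{3/2})^2=o(\mathcal L^{-60})$, so $\delta\to0$.

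Let $m\ge2$ be the number of eigenvalues greater than $1-\delta$, and take $\zeta=1$. For $j>m$ we have $w(\chi_j)=u_j\le1/\delta$. For $j\le m$ we have $u_j\ge1/(2\delta)$. Consequently
$$m\le4\delta^2N_2,\qquad\sum_{j\le m}u_j^{3/2}\le(2\delta)^{1/2}N_2,\qquad\sum_{j:\,u_j\le g}u_j^{3/2}\le2g^{1/2}N_2.$$

Both sums are $o(g^{1/2}N_{3/2})$, and $r=o(N_{3/2})$. The indices $j>m$ with $g<u_j\le1/g$ therefore contribute $(1-o(1))g^{1/2}N_{3/2}$ to $\sum_ju_j^{3/2}$. They occupy at most $C\mathcal L$ dyadic ranges. So there are $\tau>0$ and a set $J$ of indices $j>m$, all with $u_j\ge\tau$, such that
$$|J|\,\tau^{3/2}\ge c\,g^{1/2}N_{3/2}/\mathcal L.\tag{10}$$
Since $\tau\le1/\delta$ and $g^2N_{3/2}\ge1$, we have $|J|\to\infty$.

*Construction.* Use the group $(\mathbb Z/2\mathbb Z)^{\log_2p}$, whose characters are real. Choose subgroups of characters $H\subseteq H'$ with $|J|/2<|H|\le|J|$ and $|H'|=p/2$. Assign the eigenvalues as follows:

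- $\lambda_1$ goes to a character outside $H'$;
- $\lambda_2$ goes to the trivial character;
- the other characters of $H$ receive eigenvalues indexed by $J$;
- the remaining eigenvalues among $\lambda_3,\dots,\lambda_q$ go to unused characters of $H'$.

Then $w$ is supported in $H'$, so $w^{*3}(\chi_1)=0$. By (10),
$$w^{*3}(\chi_2)\ge(|H|-1)(|H|-2)\,\tau^3\ge c\,gN_{3/2}^2/\mathcal L^2.$$

*Reversal of the order.* Theorem 4.4 applies with $N=CN_{3/2}\mathcal L^{-7}$, because then $N/l\le C\mathcal L^{-5}$. It gives $|\sigma_i|\le Cg\mathcal L^4$, and the error in (3) is at most $Cg/\mathcal L$.

Since $\alpha\le1/2$, $\gamma\to0$, and $l\le c_0N_{3/2}/\mathcal L$,
$$z_2-z_1=\theta\big(\sigma_2-\sigma_1-g(1+\sigma_2)\big)\ge\theta\Big(\frac{c}{c_0^2}-2\Big)g\ge g,$$
provided that $c_0$ is small enough. For $i=1,2$, we also have
$$\mathbb E\|(M-z_i)y_i\|^2\le\frac{C\delta^2N_2}{l}\le Cg^2\mathcal L^{30}\frac{N_2}{N_{3/2}}=o(g^2),\qquad\mathbb E\|y_i-\chi_i\|^2\to0.$$

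Because $\|y_2\|\ge1$, it follows that $\|M\|\ge z_1+g/2$ with probability tending to one. On that event, any leading unit eigenvector $\hat y$ of $M$ satisfies
$$|\langle\hat y,\chi_1\rangle|\le\|y_1-\chi_1\|+\frac2g\,\|(M-z_1)y_1\|=o_P(1).$$
This proves the conclusion for $\mathcal Y(S)$.

*The Nyström vector.* Since $\langle S^{1/2}\hat y,\chi_1\rangle=\langle\hat y,\chi_1\rangle$, it remains to bound $\|S^{1/2}\hat y\|$ away from zero. Let $\Pi'$ project onto the characters with $\lambda_j>1/4$.

Apply Theorem 4.4(a) with this projection, $\zeta=1/2$, $\delta=1$, and $N=10r$. With probability tending to one, $\|(I-\Pi')M(I-\Pi')\|\le0.6$. Also $\|M\|\ge\langle\chi_1,\omega\chi_1\rangle\ge0.9$ with probability tending to one. On these events,
$$\|M\|^{1/2}=\|M^{1/2}\hat y\|\le\sqrt{0.6}+\|M\|^{1/2}\|\Pi'\hat y\|.$$
Hence $\|S^{1/2}\hat y\|\ge\frac12\|\Pi'\hat y\|\ge\frac12\big(1-\sqrt{2/3}\big)$. ∎
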